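# Local Gradient Clipping Drives Identical Machines Apart: Tight Drift Bounds on Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping bounds the length of every step, and analyses of distributed training use this to bound how far machines drift apart between communication rounds. We determine the true size of this drift for the local clipping algorithm CELGC of Liu, Zhuang, Lei and Liao. We consider convex $(L_0,L_1)$-smooth objectives, identical data, and additive rotation-invariant noise. Let $\eta$ be the step size, $\gamma$ the maximal step length, $I$ the number of local steps, and $\rho=\eta L_0+\gamma L_1$. At the clipping threshold prescribed for CELGC, the worst-case drift is $\Theta(\gamma\sqrt I+\rho\gamma I)$, with absolute constants and no bound on the gradient. Without clipping, the drift on smooth convex objectives grows only as $\sqrt I$, so clipping itself causes the linear term. We also show that clipping can amplify small noise by a factor $\exp(\Theta(I^{3/5}))$, and that this exponent is sharp. Both lower bounds hold in three dimensions.

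## 1 Introduction

In local SGD, each machine takes $I$ steps on its own before the models are averaged. Its analysis rests on the *drift*, the distance between a local model and the average. On a smooth convex objective a gradient step is non-expansive, so noise of size $\sigma$ produces drift at most $\eta\sigma\sqrt I$, however large $I$ is [4, 5]. Bounds of this kind are the key step in proofs that local steps can beat minibatching [5, 6].

Gradient clipping [2] is the standard remedy when curvature grows with the gradient, a situation modelled by $(L_0,L_1)$-smoothness [3]. Liu et al. [1] combined it with local steps in the algorithm CELGC. They bound the drift by $2\gamma I$, because no step is longer than $\gamma$. This linear bound looks wasteful next to $\sqrt I$. Clipping is a projection, and under their symmetry assumption it does not even change the mean direction of a step. This suggests the following question.

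**On a convex objective with identical data, does local clipping keep the machines as close together as local SGD does?**

It does so up to $I\asymp\rho^{-2}$ steps, where $\rho=\eta L_0+\gamma L_1$, and in the worst case no longer. Our contributions are as follows.

- We prove matching upper and lower bounds of order $\gamma\sqrt I+\rho\gamma I$ on the drift of CELGC (Table 1). The upper bound extends the range of square-root growth from $I\lesssim\rho^{-1}$, which Grönwall's inequality gives, to $I\lesssim\rho^{-2}$.
- If the noise law may depend on the query point, we show that the bound $2\gamma I$ of [1] is tight for arbitrarily small $\rho$, even on convex objectives.
- For small noise, we determine the logarithm of the worst-case amplification. With the other parameters fixed, it is of order $I^{3/5}$.

**Table 1.** Worst-case drift after $I$ local steps, with $\gamma=5\eta\sigma$ as in [1].

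| Method | Setting | Drift |
|---|---|---|
| Local SGD [4, 5] | convex, $L_1=0$ | $O(\gamma\sqrt I)$ |
| CELGC [1, Lemma 2] | any objective | at most $2\gamma I$ |
| CELGC (Grönwall's inequality) | Assumption 1 | at most $\gamma\sqrt I\,e^{O(\rho I)}$ |
| CELGC (this work) | Assumption 1 | $\Theta(\gamma\sqrt I+\rho\gamma I)$ |
| CELGC (this work) | convex, point-dependent noise law | $\Theta(\gamma I)$ |

## 2 Related Work

**Clipping in distributed learning.** Chen et al. [11] related the behaviour of clipping to symmetry of the noise, and Koloskova et al. [12] quantified its bias in general. Local methods under relaxed smoothness were extended to heterogeneous data in [7, 8]. Cheng and Glasgow [6] prove contraction between machines for local methods with coordinate-wise clipping. They treat clipping as a small bias and use one smoothness constant on a region containing the iterates. Armacki et al. [9] bound the consensus gap of decentralized clipped SGD. Glasgow et al. [10] showed that varying curvature biases the mean of unclipped SGD. We know of no earlier lower bound showing that clipping increases the drift of identical machines.

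**Stability of first-order methods.** Clipping is known to interfere with non-expansiveness. Kong and Ribero [14] bound the Lipschitz constant of one clipped step on convex losses by $\sqrt2$. Boudou et al. [15] show that non-affine aggregation rules can destroy the monotonicity of convex gradients. Exponential sensitivity to initialization is known for Nesterov's method [16] and for mirror descent [17].

**Ideas used here.** Prescribing the Hessian in tiny neighbourhoods of the iterates is an idea of Attia and Koren [16]. Comparing a discrete scheme with a convex gradient flow through an energy inequality is classical; see [18]. Lemma 4 is a variant of known cocoercivity inequalities [13]. The mechanism behind our linear lower bound resembles shear dispersion in fluids [19].

## 3 Preliminaries, Notation and Problem Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{clip}(v)=v/\max(1,\|v\|)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

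**Definition 1.** A $C^2$ function $f$ is $(L_0,L_1)$-smooth if $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|$ everywhere.

**Assumption 1.**

1. $f:\mathbb R^d\to\mathbb R$ is convex, bounded below and $(L_0,L_1)$-smooth.
2. A query at $x$ returns $\nabla f(x)+\xi$. The vectors $\xi$ are i.i.d., their law is invariant under orthogonal maps, and $\|\xi\|\le\sigma$.

**Remark.** Boundedness and rotation invariance of the noise follow from Assumption 1(iii)–(iv) of [1]. We add convexity and a fixed noise law, and we do not need a density. A law is called *non-degenerate* if $\mathbb E\|\xi\|^2\ge\sigma^2/10$.

**Algorithm 1 (one round of CELGC [1]).** All $N\ge2$ machines start at $x_0$. For $t=0,\dots,I-1$, machine $i$ sets
$$x_{t+1}^i=x_t^i-\min\Big(\eta,\frac{\gamma}{\|\nabla f(x_t^i)+\xi_t^i\|}\Big)\big(\nabla f(x_t^i)+\xi_t^i\big).$$
The machines then form the average $\bar x_I=\frac1N\sum_ix_I^i$.

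**Definition 2.** The drift is $\mathrm{Dr}=\mathbb E\|x_I^1-\bar x_I\|$.

For every deterministic point $w$, the triangle inequality gives
$$\tfrac12\,\mathbb E\|x_I^1-x_I^2\|\le\mathrm{Dr}\le2\,\mathbb E\|x_I^1-w\|.\tag{1}$$
Throughout, $0<\rho=\eta L_0+\gamma L_1\le\rho_0$, where $\rho_0$ is a sufficiently small absolute constant.

**Normalized units.** Replacing $f$ by $\eta\gamma^{-2}f(\gamma\,\cdot)$ reduces everything to $\eta=\gamma=1$. The smoothness constants become $a=\eta L_0$ and $b=\gamma L_1$, and gradients and noise are multiplied by $\eta/\gamma$. All lemmas and proofs use these units. The noiseless step is then $\Psi(x)=x-\operatorname{clip}(\nabla f(x))$.

## 4 Theoretical Analysis

### 4.1 Main Difficulty

By rotation invariance, the mean clipped gradient is $\kappa(\|\nabla f\|)\nabla f$ for a scalar function $\kappa$. Each machine therefore follows the gradient flow, but with its own random clock. Convexity keeps the machines near a common curve. It does not by itself keep their clocks together.

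The rate of a clock depends on the gradient norm. Noise perturbs the gradient by about $\sigma\sqrt\rho$ in root mean square, so Cauchy–Schwarz bounds the clock error by about $\sigma\sqrt\rho\,I$. The correct linear term is $\sigma^2\rho I$. To obtain it, we must show that the perturbation is almost orthogonal to the gradient on average.

### 4.2 A Lemma for Convex Gradient Flows

**Lemma 1.** Let $f$ be convex and $C^2$, let $\dot z=-\nabla f(z)$ for $\tau\ge0$, and let $x(\tau)$ be any piecewise constant path. Put
$$q=\nabla f(z),\qquad v=\nabla f(x)-q,\qquad D=\langle v,x-z\rangle\ge0.$$
If $\|q\|\le B$ and $\|v\|\le B$ on a bounded measurable set $S$ of times, then
$$\int_S|\langle v,q\rangle|\le CB\Big(\int_SD\Big)^{1/2}+\int_S\|v\|^2.$$

Neither the length of $S$ nor a smoothness constant appears in this bound. The proof is in Appendix B.

### 4.3 Main Results

**Theorem 1.** Let $\gamma\ge5\eta\sigma$ and $I\ge1$.

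(a) Under Assumption 1, with $\ell=1+\min\{\rho I,\ \log_+(\eta\|\nabla f(x_0)\|/\gamma)\}$,
$$\mathrm{Dr}\le C\Big(\eta\sigma\sqrt I+\rho\,\frac{\eta^2\sigma^2}{\gamma}I+\gamma\ell\Big).$$

(b) For every non-degenerate noise law on $\mathbb R^3$, there are $f$ and $x_0$ satisfying Assumption 1 for which
$$\mathrm{Dr}\ge c\Big(\eta\sigma\sqrt I+\rho\,\frac{\eta^2\sigma^2}{\gamma}I\Big).$$

(c) If the noise may be multiplied by a factor in $[1/2,1]$ that depends on the query point, the lower bound in (b) can be replaced by $c\,\eta^2\sigma^2I/\gamma$.

In particular, when $\gamma=5\eta\sigma$, the worst-case drift is $\Theta(\gamma\sqrt I+\rho\gamma I)$ under Assumption 1 and $\Theta(\gamma I)$ in the setting of (c).

**Remark.** Take $L_1=0$ and $\gamma=5\eta\sigma$. On the instance in (b), local SGD with the same step size has drift at most $\eta\sigma\sqrt I$. Turning clipping on therefore multiplies the drift by at least $c\rho\sqrt I$. This is consistent with the convergence theorem of [1], whose parameters satisfy $\rho I=O(1)$.

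The term $\gamma\ell$ in (a) does not vanish with $\sigma$. The next theorem describes small noise, and shows that this term cannot simply be deleted.

**Theorem 2.** Let $M\ge C\gamma/\eta$, $\ell_M=\log(\eta M/\gamma)$ and $\omega(s)=\min(s,s^{3/5})$. Define
$$\mathcal E=\omega(\eta L_0I)+\ell_M\,\omega(\gamma L_1I/\ell_M).$$

(a) If Assumption 1 holds and $\|\nabla f\|\le M$, then $\mathrm{Dr}\le2\eta\sigma I\,e^{C\mathcal E}$ for every $\sigma$.

(b) There are $x_0$ and $f$ on $\mathbb R^3$, satisfying Assumption 1 with $\|\nabla f\|\le M$, such that $\mathrm{Dr}\ge c\,\eta\sigma\sqrt I\,e^{c\mathcal E}$ for every non-degenerate law with sufficiently small $\sigma$.

### 4.4 Sketch of the Proofs

For Theorem 1(a), we compare each machine with the gradient flow read at that machine's own clock. An energy inequality bounds $\int D$, and Lemma 1 converts this into a bound on the clock error. Clipping suppresses noise when the gradient is large, which removes any logarithmic factor from the leading term.

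For Theorem 1(b), the machines descend a valley whose width varies along a third, nearly flat direction. In a narrower part, noise produces larger sideways gradients, which take up more of each clipped step. Machines that diffuse to different widths therefore move at different speeds.

Theorem 2 follows from two lemmas about the noiseless step.

**Lemma 2.** Under the hypotheses of Theorem 2(a), $\Psi^n$ is $e^{C\mathcal E}$-Lipschitz for all $n\le I$.

**Lemma 3.** There are absolute constants $r_0>0$ and $C_1\ge1$ with the following property. For all $h\in(0,1]$, $r\in(0,r_0]$ and $I\ge1$, there is a convex $C^2$ function $f$ on $\mathbb R^3$, bounded below, with
$$\|\nabla^2f\|\le C_1h\|\nabla f\|,\qquad\|\nabla f\|\le C_1e^{C_1hr^5I}.$$
It has an orbit $x_t=\Psi^t(x_0)$ with $\|\nabla f(x_t)\|\ge2$ for $t\le I$, and the Jacobian of $\Psi^I$ at $x_0$ has norm at least $(1+hr^2/2)^I$.

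A clipped step can enlarge a perturbation only through its component along the gradient. That component is replenished only when the gradient turns, and convexity limits the turning. Lemma 2 quantifies this, and Lemma 3 attains the limit on a helix. Full proofs are in Appendices C and D.

## 5 Conclusion

On convex problems, local clipping has the same drift as local SGD for about $\rho^{-2}$ steps. After that, it can separate identical machines at a constant rate. These results concern distances between iterates and do not give lower bounds on the loss. It remains open to find the drift when the clipping threshold lies below the noise level, or when the noise has a fixed law that is only centrally symmetric.

## Appendix A. Properties of $(L_0,L_1)$-Smooth Functions and Auxiliary Lemmas

Let $W=\max(1,\|\nabla f\|)$. Since $\|\nabla^2f\|\le\rho W$, the function $\log W$ is $\rho$-Lipschitz.

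**Lemma 4.** Under Assumption 1, let $v=\nabla f(x)-\nabla f(z)$ and $m=\max(W(x),W(z))$. Then $\|v\|^2\le6\rho m\langle v,x-z\rangle$.

*Proof.* The function $F(y)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle$ is convex and nonnegative, and $\nabla F(x)=v$. The step $v/(3\rho m)$ has length at most $1/\rho$, so the Hessian along it has norm at most $3\rho m$. Hence
$$0\le F\Big(x-\frac v{3\rho m}\Big)\le F(x)-\frac{\|v\|^2}{6\rho m}.$$
Finally, $F(x)\le\langle v,x-z\rangle$ because $F(z)=0$. ∎

**Lemma 5.** Let $\sigma\le1/5$ and $G=\|g\|$. Then $\mathbb E\operatorname{clip}(g+\xi)=\kappa(G)g$, where $\kappa=1$ on $[0,4/5]$, the function $1/\kappa$ is $4$-Lipschitz, and
$$\frac4{5\max(1,G)}\le\kappa(G)\le\frac1{\max(1,G)}.$$
The variance of $\operatorname{clip}(g+\xi)$ is at most $2\sigma^2/\max(1,G)^2$.

*Proof.* By invariance, the mean is $\varphi(G)g/G$ for some $\varphi$, with $\varphi\le1$ and $\varphi(G)=G$ on $[0,4/5]$. The map clip is monotone and $1$-Lipschitz. On the ball of radius $\sigma$ about $g$, its Lipschitz constant is at most $\frac54/\max(1,G)$. This gives the variance bound, and also $0\le\varphi'\le\min\{1,\frac54/\max(1,G)\}$ almost everywhere. Put $\kappa=\varphi/G$. For $G\ge4/5$ we get $4/5\le\varphi\le\min(1,G)$ and $|(G/\varphi)'|\le\frac54+(\frac54)^3\le4$. ∎

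We also use a smooth maximum. Let $\chi_\epsilon$ be convex and $C^2$, with $\chi_\epsilon(s)=s_+$ for $|s|\ge\epsilon/2$ and $\chi_\epsilon''\le2/\epsilon$. Put $\operatorname{smax}_\epsilon(F,Q)=Q+\chi_\epsilon(F-Q)$. Its Hessian is
$$\chi_\epsilon'\nabla^2F+(1-\chi_\epsilon')\nabla^2Q+\chi_\epsilon''(\nabla F-\nabla Q)(\nabla F-\nabla Q)^\top,\tag{2}$$
so it preserves convexity.

**Lemma 6.** Suppose $F$ is $C^2$ and $0\prec\mu\,\mathrm{Id}\preceq\nabla^2F\preceq\Lambda\,\mathrm{Id}$ on a ball. Let $H\succeq0$ have rank one and norm at most $\Lambda$. Then $F$ can be modified inside the concentric ball of half the radius so that it remains $C^2$ and convex, its Hessian on the ball has norm at most $23\Lambda$, and at the centre it has the same gradient and Hessian $H$.

*Proof.* Rescale and subtract an affine function, so that the ball is the unit ball, $\Lambda=1$, $F(0)=0$ and $\nabla F(0)=0$. Put $\epsilon=\mu/20$ and write $H=\|H\|nn^\top$. Choose an even $C^2$ function $\theta$ equal to $s^2/2$ near $0$, with $0\le\theta''\le1$ and $|\theta'|\le\epsilon$. Let $Q=\epsilon+\|H\|\theta(\langle n,x\rangle)$, so that $\epsilon\le Q\le2\epsilon$ on the ball.

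The function $\operatorname{smax}_\epsilon(F,Q)$ equals $Q$ near $0$. It equals $F$ for $\|x\|\ge1/2$, where $F\ge5\epsilon/2$. Wherever $\chi_\epsilon''\ne0$, we have $\|x\|\le1/2$ and $F\le5\epsilon/2$. There, $0\le F(x-\nabla F(x))\le F(x)-\frac12\|\nabla F(x)\|^2$ gives $\|\nabla F\|^2\le5\epsilon$. Hence $\|\nabla F-\nabla Q\|^2\le11\epsilon$, and (2) finishes the proof. ∎

## Appendix B. Proof of Lemma 1

Let $\Gamma=\|q\|$. It is non-increasing, since $(\Gamma^2)'=-2q^\top\nabla^2f(z)q$. For $s<s'$, convexity gives
$$\int_s^{s'}\langle q(s),q(t)\rangle\,dt=\langle q(s),z(s)-z(s')\rangle\ge f(z(s))-f(z(s'))=\int_s^{s'}\Gamma^2.$$
Expanding the square therefore yields
$$\int_s^{s'}\|q(t)-q(s)\|^2dt\le(s'-s)\big(\Gamma(s)^2-\Gamma(s')^2\big).\tag{3}$$

Fix $\theta>0$ and a time $\tau\ge\theta+\inf S$. Put $\Delta=\Gamma(\tau-\theta)^2-\Gamma(\tau+\theta)^2$. Apply (3) on $[\tau-\theta,\tau+\theta]$ and on $[\tau,\tau+\theta]$. Averaging the triangle inequality over the second interval gives $\|q(\tau)-q(\tau-\theta)\|^2\le6\Delta$, and then
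$$\int_{\tau-\theta}^{\tau+\theta}\|q(t)-q(\tau)\|^2dt\le28\,\theta\Delta.$$
Write $z,q$ for the values at $\tau$, and let $z_\pm=z(\tau\pm\theta)$. It follows that
$$\|z_\pm-z\pm\theta q\|\le C\theta\sqrt\Delta,\qquad f(z_\pm)-f(z)-\langle q,z_\pm-z\rangle\le C\theta\Delta.$$
For the second bound, note that its left side is, up to sign, the integral over half the window of $\langle q(t)-q,q(t)\rangle=\frac12(\Gamma(t)^2-\Gamma(\tau)^2+\|q(t)-q\|^2)$.

The convexity inequalities $\langle\nabla f(x),z_\pm-x\rangle\le f(z_\pm)-f(x)$ and $\langle q,x-z\rangle\le f(x)-f(z)$ combine to give
$$\langle v,z_\pm-z\rangle\le D+f(z_\pm)-f(z)-\langle q,z_\pm-z\rangle.$$
Using both signs, we obtain
$$|\langle v,q\rangle|\le D/\theta+C\Delta+C\|v\|\sqrt\Delta\le D/\theta+C\Delta+\|v\|^2.$$

Since $\Gamma\le B$ after time $\inf S$, the integral of $\Delta$ over all such $\tau$ telescopes to at most $2\theta B^2$. The remaining times in $S$ contribute at most $\theta B^2$. Thus
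$$\int_S|\langle v,q\rangle|\le\frac1\theta\int_SD+C\theta B^2+\int_S\|v\|^2.$$
Optimizing over $\theta$ proves the lemma. ∎

## Appendix C. Proof of Theorem 1

Here $\sigma\le1/5$. For one machine, put $g_t=\nabla f(x_t)$, $G_t=\|g_t\|$ and $\kappa_t=\kappa(G_t)$. Let $\mathbb E_t$ denote expectation given the first $t$ noise vectors. By Lemma 5,
$$x_{t+1}=x_t-\kappa_tg_t+\zeta_t,\qquad\mathbb E_t\zeta_t=0,\qquad\mathbb E_t\|\zeta_t\|^2\le\frac{2\sigma^2}{\max(1,G_t)^2}.\tag{4}$$

### C.1 Proof of part (a)

Let $z$ be the gradient flow from $x_0$, and define the clock $\tau_t=\sum_{s<t}\kappa_s$. On $[\tau_t,\tau_{t+1})$ set $x=x_t$, $g=g_t$ and $G=G_t$. Define $q,v,D$ as in Lemma 1, and put
$$\Gamma=\|q\|,\qquad m=\max(1,G,\Gamma),\qquad A=\frac{|\langle v,q\rangle|+\|v\|^2}{m}.$$
Call a time *near* if $\|v\|<\Gamma/2$, and *far* otherwise.

**Step 1: pointwise bounds.** We claim that
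$$\kappa(G)|\langle v,g\rangle|\le3A,\qquad|1/\kappa(G)-1/\kappa(\Gamma)|\le10A.\tag{5}$$
Let $n=\max(G,\Gamma)$. At near times $m\le2\max(1,G)$, which gives the first bound. At far times $n\le3\|v\|$ and $\kappa(G)G\le\min(1,n)=n/m$, which gives it again.

The left side of the second bound vanishes if $n\le4/5$. Otherwise $|G-\Gamma|\le|G^2-\Gamma^2|/n\le\frac52A$, and Lemma 5 applies.

Lemma 4 also gives $\|v\|^2/m\le6\rho D$. In particular, $A\le18\rho D$ at far times.

**Step 2: gradient levels.** For $j\in\mathbb Z$, let $S_j$ be the set of near times before $\tau_I$ at which $2^j<\Gamma\le2^{j+1}$. Put $d_j=\mathbb E\int_{S_j}D$. On $S_j$ we have $\max(1,2^j)\le m\le3\max(1,2^j)$. Lemma 1 with $B=2^{j+1}$ and Jensen's inequality give
$$\mathbb E\int_{S_j}A\le C\min(1,2^j)\sqrt{d_j}+C\rho d_j.$$
If $j\ge0$ and $S_j$ is nonempty, then $e^{-\rho I}G_0/3\le2^j<G_0$. Indeed, $\Gamma\le G_0$, and $W(x_t)\ge e^{-\rho I}G_0$ because steps have length at most $1$. So these indices lie in a deterministic set of size at most $C\ell$.

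For $j\ge0$, let $\bar\tau_j$ be the deterministic first time at which $\Gamma\le2^j$. Also put $\bar\tau_{-\infty}=\infty$. Write $\hat\tau_j=\min(\bar\tau_j,\tau_I)$ and $\mathcal D_j=\mathbb E\int_0^{\hat\tau_j}D$. Adding the far times and using Cauchy–Schwarz,
$$\mathbb E\int_0^{\hat\tau_j}A\le C\sum_{i\ge j}\min(1,2^i)\sqrt{d_i}+C\rho\mathcal D_j\le C\sqrt{\ell\mathcal D_j}+C\rho\mathcal D_j.\tag{6}$$

**Step 3: energy.** Let $\tilde x(\tau)=x_t-(\tau-\tau_t)g_t$ on $[\tau_t,\tau_{t+1})$. By (5),
$$\tfrac12\tfrac{d}{d\tau}\|\tilde x-z\|^2=-D+(\tau-\tau_t)\langle v,g\rangle\le-D+3A.$$
At time $\tau_{t+1}$, the path $\tilde x$ jumps by $\zeta_t$. This time is known before $\zeta_t$ is drawn, so the cross term of the jump has mean zero. Hence
$$\mathbb E\|\tilde x(\hat\tau_j)-z(\hat\tau_j)\|^2+2\mathcal D_j\le6\,\mathbb E\int_0^{\hat\tau_j}A+\mathbb E\sum_{t<I:\ \tau_{t+1}\le\bar\tau_j}\mathbb E_t\|\zeta_t\|^2.\tag{7}$$
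Take $j=-\infty$ and apply (6). Since $\rho_0$ is small,
$$\mathbb E\|x_I-z(\tau_I)\|^2+\mathcal D_{-\infty}\le C(\sigma^2I+\ell).\tag{8}$$

Now let $j\ge0$, and consider a step counted in the last sum of (7). If $G_t\ge2^{j-1}$, its variance is at most $8\cdot4^{-j}\sigma^2$. Otherwise $m=\Gamma$ and $\|v\|\ge\Gamma/2$ throughout the step, so $D\ge2^j/(24\rho)$. The step lasts at least $\frac45 2^{-j}$, so its variance is at most $30\rho\int_{\tau_t}^{\tau_{t+1}}D$. Thus (6) and (7) give
$$\mathcal D_j\le C(4^{-j}\sigma^2I+\ell).$$
Let $j_0$ be the least $j\ge0$ with $4^{-j}\sigma^2I\le\ell$. Splitting the sum at $0$ and $j_0$,
$$\sum_i\min(1,2^i)\sqrt{d_i}\le\sqrt{\mathcal D_{-\infty}}+C\sum_{0\le i<j_0}2^{-i}\sigma\sqrt I+C\sqrt{\ell\mathcal D_{j_0}}\le C(\sigma\sqrt I+\ell).$$
With (8), the first inequality in (6) now yields
$$\mathbb E\int_0^{\tau_I}A\le C(\sigma\sqrt I+\rho\sigma^2I+\ell).\tag{9}$$

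**Step 4: clocks.** Put $\Lambda(\tau)=\int_0^\tau1/\kappa(\Gamma)$, and let $\tau^*$ be the deterministic solution of $\Lambda(\tau^*)=I$. We have $\|\dot z\|\le\Lambda'$ and $I=\int_0^{\tau_I}1/\kappa(G)$. By (5),
$$\|z(\tau_I)-z(\tau^*)\|\le|\Lambda(\tau_I)-I|\le10\int_0^{\tau_I}A.$$
Combining this with (8), (9) and (1), with $w=z(\tau^*)$, proves (a). ∎

### C.2 Proof of part (b)

Let $\varepsilon$ be a small absolute constant, fixed at the end. Until then, constants do not depend on $\varepsilon$. Put $h=\varepsilon^4\rho$ and $R=\sigma\sqrt I$.

For $f=0$ the iterates are random walks, and comparing second and fourth moments gives $\mathrm{Dr}\ge c\sigma\sqrt I$. This proves (b) when $h\sigma\sqrt I<\varepsilon^{-2}$. We may therefore assume
$$h\sigma\sqrt I\ge\varepsilon^{-2},\tag{10}$$
and it suffices to show that $\mathrm{Dr}\ge c\varepsilon h\sigma^2I$.

**The instance.** There is a fixed convex $C^2$ function $U$ on $\mathbb R^2$, with bounded gradient and Hessian, that equals $U_0(s,y)=s^2/(2+2y)$ on $Q=[-2,2]\times[-\frac12,\frac12]$. To build it, let $V$ be a mollification of $(\operatorname{dist}(\cdot,Q)-\frac1{10})_+$ at radius $\frac1{20}$. Take $U=\operatorname{smax}_1(U_0,200V-1)$ on $[-3,3]\times[-\frac34,\frac34]$, and $U=200V-1$ elsewhere.

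In coordinates $(X,Y,Z)$, define
$$p=2Z+\frac{\sigma^2}{h}U\Big(\frac{hX}\sigma,\frac{\varepsilon Y}R\Big),\qquad f=\psi(p),\qquad x_0=0.$$
Here $\psi$ is $C^2$, $\psi'=1$ on $[-2I,\infty)$, $0\le\psi''\le h\psi'$, and $\psi'$ decays exponentially at $-\infty$. By (10), $\varepsilon/R\le h/\sigma$. Hence $2\le\|\nabla p\|\le C$ and $\|\nabla^2p\|\le Ch$. So $f$ is convex and bounded below, and for small $\varepsilon$,
$$\|\nabla^2f\|\le Ch\min(1,\|\nabla f\|)\le a+b\|\nabla f\|.$$

While the argument of $U$ lies in $Q$, the gradient at an iterate is $(g_1,g_2,2)$, where
$$w=1+\frac{\varepsilon Y}R,\qquad g_1=\frac{hX}w,\qquad g_2=-\frac{\varepsilon g_1^2}{2hR}.$$
We analyze the process that always uses these formulas, with $w$ truncated to $[\frac12,\frac32]$. Every step is clipped. Writing $n$ for the norm of the stochastic gradient,
$$X_{t+1}=\Big(1-\frac h{w_tn}\Big)X_t-\frac{\xi_{t,1}}n.$$
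By induction $|X_t|\le3\sigma/(2h)$, and so $|g_2|\le|g_1|\le3\sigma$. The process therefore agrees with the true one unless some $|Y_t|$ exceeds $R/(2\varepsilon)$.

**Moment estimates.** In $\mathbb R^3$, the average of $\|g+\xi\|$ over a sphere of radius $r<G=\|g\|$ is $G+r^2/(3G)$. Differentiating in $g$ gives, for $G>6/5$,
$$\kappa(G)=\frac1G-\frac{s^2}{G^3},\qquad s^2=\tfrac13\mathbb E\|\xi\|^2.\tag{11}$$
By (10), $g_2^2\le g_1^4$. Hence $\kappa_t=k_0-k_1g_1^2+O(g_1^4)$, where $k_0=\kappa(2)$ and $k_1=-\kappa'(2)/4$ both lie in $[c,C]$.

In (4) we have $\|\zeta_t\|\le2\sigma$, and $X_{t+1}=(1-\kappa_th/w_t)X_t+\zeta_{t,1}$ with a factor in $[0,1-ch]$. This gives $\mathbb EX_t^2\le C\sigma^2/h$ and
$$\mathbb EX_{t+1}^4\le(1-ch)\mathbb EX_t^4+C\sigma^2\mathbb EX_t^2+C\sigma^4.$$
Thus $\mathbb EX_t^4\le C\sigma^4/h^2$ and $\mathbb Eg_1^4\le Ch^2\sigma^4$.

On the gradients in question, $\operatorname{clip}(g+\xi)-\operatorname{clip}(g)$ is $O(\sigma)$ and is $O(\sigma)$-Lipschitz in $g$. Therefore, for $i=1,2$,
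$$\mathbb E_t\zeta_{t,i}^2=\nu^2+O(\sigma^2|g_1|),\qquad\nu^2=\mathbb E\frac{\xi_1^2}{\|(0,0,2)+\xi\|^2}\asymp\sigma^2.$$

**Progress depends on the width.** Write $O_1(u)$ for a random variable of $L^1$ norm at most $Cu$. Summing the third coordinate of (4), and using (10) and $h\le\varepsilon^4$,
$$Z_I=-2k_0I+2k_1\sum_{t<I}g_{t,1}^2+O_1(\varepsilon^2h\sigma^2I).\tag{12}$$
Squaring the first coordinate of (4) gives
$$\frac{X_{t+1}^2-X_t^2}{w_t}=-\frac{2k_0}hg_{t,1}^2+\frac{\nu^2}{w_t}+O\Big(\frac{g_{t,1}^4}h+g_{t,1}^2+\sigma^2|g_{t,1}|\Big)+M_t,$$
where $M_t$ is a martingale difference with $\mathbb EM_t^2\le C\sigma^4/h$.

Sum this over $t$. Since $|w_{t+1}-w_t|\le C/\sqrt I$, summation by parts shows that the left side is $O_1(\sigma^2\sqrt I/h)$. The error terms sum to $O_1(\sqrt h\,\sigma^2I)$, and $\sum M_t=O_1(\sigma^2\sqrt{I/h})$. All three are $O_1(\varepsilon^2\sigma^2I)$, so
$$\sum_{t<I}g_{t,1}^2=\frac{h\nu^2}{2k_0}\sum_{t<I}\frac1{w_t}+O_1(\varepsilon^2h\sigma^2I).\tag{13}$$

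**The width is random.** Let $B_t=\sum_{j<t}\zeta_{j,2}$ and $\Xi=(IR)^{-1}\sum_{t<I}B_t$. We have
$$\mathbb E\max_t|Y_t-B_t|\le\sum_t\mathbb E|g_{t,2}|\le C\varepsilon R.$$
It follows that $1/w_t=1-\varepsilon B_t/R+O_1(\varepsilon^2)$. Substituting into (12) and (13),
$$Z_I=\text{constant}-\frac{k_1}{k_0}h\nu^2I\,\big(\varepsilon\Xi+O_1(\varepsilon^2)\big).$$

The variable $\Xi$ is a weighted sum of bounded martingale differences. It satisfies $\mathbb E\Xi=0$, $\mathbb E\Xi^2\ge c$ and $\mathbb E\Xi^4\le C$. By the Paley–Zygmund inequality, two independent machines have $|\Xi-\Xi'|\ge c_1$ with probability at least $c_1$, for an absolute constant $c_1>0$.

By Markov's inequality, their error terms total more than $c_1\varepsilon/2$ with probability $O(\varepsilon)$. By Doob's inequality, $\mathbb E\max_t|Y_t|\le CR$, so each process differs from the true one with probability $O(\varepsilon)$. For small enough $\varepsilon$, the true machines therefore satisfy $|Z_I-Z_I'|\ge c\varepsilon h\sigma^2I$ with probability at least $c_1/2$. Now apply (1). ∎

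### C.3 Proof of part (c)

If $\sigma\sqrt I<\varepsilon^{-2}$, take $f=0$. Otherwise take $f=\psi(2Z)$, and multiply the noise by $\sqrt{w/2}$, with $w$ truncated as above. Now $Y_t=B_t$, and its increments have conditional variance of order $\sigma^2$. By (11), $\kappa_t=\frac12-s^2w_t/16$. Hence
$$Z_I=\text{constant}+\frac{s^2I}8\big(\varepsilon\Xi+O_1(\varepsilon^2)\big).$$
The same Paley–Zygmund argument gives $\mathrm{Dr}\ge c\sigma^2I$.

The final assertion of Theorem 1 follows from $\ell\le1+\rho I$ and the trivial bound $\mathrm{Dr}\le2\gamma I$. ∎

## Appendix D. Proof of Theorem 2

Along a noiseless orbit, write $g_t=\nabla f(x_t)=G_tu_t$ with $\|u_t\|=1$. Put $H_t=\nabla^2f(x_t)$ and $P_t=\mathrm{Id}-u_tu_t^\top$.

### D.1 Proof of Lemma 2

Let $x_0$ move along a segment. Each $x_t$ is Lipschitz in the parameter, and almost everywhere its derivative $\delta_t$ satisfies
$$\delta_{t+1}=(\mathrm{Id}-H_t)\delta_t\ \text{ if }G_t\le1,\qquad\delta_{t+1}=(\mathrm{Id}-P_tH_t/G_t)\delta_t\ \text{ if }G_t>1.$$
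This includes $G_t=1$, since $\max(1,G_t)$ is then at its minimum and has derivative zero wherever it is differentiable. It suffices to bound $\|\delta_n\|/\|\delta_0\|$. Steps of the first kind are non-expansive.

**Turning of the gradient.** Averaging the Hessian over a step gives $g_{t+1}=(\mathrm{Id}-\bar K)g_t$ with $0\preceq\bar K\preceq\rho e^\rho\,\mathrm{Id}\preceq\mathrm{Id}$. Hence $G_t$ is non-increasing and $\langle g_{t+1},g_t\rangle\ge G_{t+1}^2$. If steps $s,\dots,t-1$ are clipped, convexity gives
$$G_s\sum_{i=s}^{t-1}\langle u_s,u_i\rangle\ge f(x_s)-f(x_t)\ge\sum_{i=s}^{t-1}\langle g_{i+1},u_i\rangle\ge(t-s)\frac{G_t^2}{G_s}.$$
Therefore
$$\sum_{i=s}^{t-1}\|u_i-u_s\|^2\le4(t-s)\log(G_s/G_t).\tag{14}$$

**One clipped step.** Suppose $K=H/G\preceq h\,\mathrm{Id}$ with $h\le1$. Put $y=K\delta$, $v=Py$ and $\delta'=\delta-v$. Since $\|y\|^2\le h\langle y,\delta\rangle$,
$$\|\delta'\|^2=\|\delta\|^2-2\langle y,\delta\rangle+2\langle u,y\rangle\langle u,\delta\rangle+\|v\|^2\le\|\delta\|^2+\frac h2\langle u,\delta\rangle^2-\frac{\|v\|^2}h.\tag{15}$$
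For $Q\ge1$ and a unit vector $e$, define $V_e(\delta)=\|\delta\|^2+Q\langle e,\delta\rangle^2$, and let $\theta=\|u-e\|$. Since $v\perp u$, we have $|\langle e,v\rangle|\le\theta\|v\|$. Also $\|v\|\le h\|\delta\|$. Thus
$$Q\langle e,\delta'\rangle^2-Q\langle e,\delta\rangle^2\le\frac{\|v\|^2}h+hQ^2\theta^2\langle e,\delta\rangle^2+Qh^2\theta^2\|\delta\|^2.$$
Add (15) and use $\langle u,\delta\rangle^2\le2\langle e,\delta\rangle^2+2\theta^2\|\delta\|^2$ to get
$$V_e(\delta')\le\big(1+h/Q+2hQ\theta^2\big)V_e(\delta).\tag{16}$$
The triangle inequality also gives $V_{e'}\le(1+\sqrt Q\|e-e'\|)^2V_e$.

**One gradient level.** For $j\ge0$, the steps with $2^j<G_t\le2^{j+1}$ are consecutive. Number them $0,\dots,n_j-1$, and put $h=a2^{-j}+b$ and $s=hn_j$. We claim that they increase $\log\|\delta\|$ by at most $C\omega(s)$. For $s\le1$, this follows from (15).

For $s>1$, take $Q=s^{2/5}$ and $m=\lceil s^{1/5}/h\rceil$. Form $k=\lfloor(n_j-1)/m\rfloor\le s^{4/5}$ blocks of length $m$, which leaves at most $m$ steps. Put $\lambda_i=\log(G_{im}/G_{(i+1)m})$, so that $\sum_i\lambda_i\le1$.

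In block $i$, use $e_i=u_{im}$. By (14), the sum of $\theta^2$ over the block is at most $4m\lambda_i$. Next apply (14) to blocks $i$ and $i+1$ together, and to block $i+1$ alone. Averaging the triangle inequality over block $i+1$ gives $\|e_i-e_{i+1}\|^2\le24(\lambda_i+\lambda_{i+1})$. Hence $\sum_i\|e_i-e_{i+1}\|\le C\sqrt k$.

Using (16) within blocks and (15) for the remaining steps,
$$\log\frac{\|\delta_{n_j}\|^2}{\|\delta_0\|^2}\le\log(1+Q)+\frac sQ+8hQm+C\sqrt{Qk}+\frac{hm}2\le Cs^{3/5}.$$

**All levels.** There are at most $3\ell_M$ levels, and $\sum_jn_j\le I$. The function $\omega$ is increasing, concave and subadditive. We have $\sum_j\omega(a2^{-j}n_j)\le C\omega(aI)$ by a geometric sum, and $\sum_j\omega(bn_j)\le3\ell_M\omega(bI/\ell_M)$ by concavity. This proves the lemma. ∎

### D.2 Proof of Lemma 3

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, with the real inner product. Set
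$$\phi=hr,\qquad\beta=r^2,\qquad\nu=\sqrt{1-\beta^2},\qquad\lambda=\frac{hr^2}2,\qquad Y_0=\frac\phi{1-e^{i\phi}},$$
so that $|Y_0|\le2$. Define
$$u_t=(\beta e^{i\phi t},\nu),\qquad x_t=\Big(\frac\beta\phi Y_0e^{i\phi t},-\nu t\Big).$$
Then $x_{t+1}=x_t-u_t$. Let $\mathcal R$ be the rotation by $\phi$ of the first factor.

**Step 1: Hessians that amplify.** Let $\alpha=\beta(1+\lambda)\sin\phi/\lambda$, which lies in $[2r,3r]$. Put $\delta=(i,\alpha/\nu)$ and $v=\delta-(1+\lambda)\mathcal R\delta$. Direct computation gives $\langle u_0,\delta\rangle=\alpha$ and $\langle u_0,v\rangle=0$. For small $r_0$, we also have $\|v\|\le2hr$ and $\langle v,\delta\rangle\ge-\lambda\|\delta\|^2\ge-hr^2$.

The vector $w=v+h\alpha u_0$ therefore satisfies $\langle w,\delta\rangle\ge3hr^2$ and $\|w\|^2\le13h^2r^2$. So $K_0=ww^\top/\langle w,\delta\rangle$ is positive semidefinite, has norm at most $5h$, and satisfies
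$$(\mathrm{Id}-P_0K_0)\delta=\delta-v=(1+\lambda)\mathcal R\delta.$$
Put $K_t=\mathcal R^tK_0\mathcal R^{-t}$. The ordered product of the matrices $\mathrm{Id}-P_tK_t$ over $t<I$ maps $\delta$ to $(1+\lambda)^I\mathcal R^I\delta$. It remains to find a suitable $f$ with $\nabla f(x_t)=G_tu_t$, $\nabla^2f(x_t)=G_tK_t$ and $G_t\ge2$.

**Step 2: a convex function with this orbit.** Let $R_0$ be a large absolute constant. Choose the following $C^2$ functions, each with first and second derivatives bounded by absolute constants:

- a convex function $S$ on $\mathbb C$ that equals $|Y|^2/2$ for $|Y|\le R_0$;
- a cutoff $\chi_1$ that equals $1$ for $|Y|\le1/2$ and is supported in $|Y|<1$;
- a cutoff $\chi_2$ with values in $[0,1]$ that equals $1$ on $[-\phi I-1,1]$ and is supported in $(-\phi I-2,2)$.

Define
$$\Pi(Y,Z)=S(Y)+\chi_1(Y/R_0)\,\chi_2(Z)\,\langle Y,(1-Y_0)e^{-iZ}\rangle.$$
The $Y$-Hessian of the second term is $O(1/R_0)$. Fix $R_0\ge6$ so that $\nabla_Y^2\Pi\succeq\frac12\mathrm{Id}$ for $|Y|\le R_0$. Now put
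$$p(y,z)=\nu'z+\frac{\beta^2}\phi\,\Pi(Y,Z),\qquad Y=\frac{\phi y}\beta,\qquad Z=\frac{\phi z}\nu.$$
At $x_t$, for $t\le I$, we have $\nabla_Y\Pi=e^{i\phi t}$, and $\partial_Z\Pi$ does not depend on $t$. So one choice of $\nu'=1+O(\beta^2)$ gives $\nabla p(x_t)=u_t$ for all such $t$. Everywhere, $\nabla_yp=O(\beta)$, $\partial_zp=1+O(\beta^2)$ and $\nabla^2p=O(\phi)$.

Outside $\Omega=\{|Y|\le R_0,\ -\phi I-2\le Z\le2\}$ we have $\nabla^2p\succeq0$. On $\Omega$, every vector $n=(n_y,n_z)$ satisfies
$$n^\top\nabla^2p\,n\ge\phi\big(\tfrac14|n_y|^2-C_2\beta^2n_z^2\big),\qquad\langle\nabla p,n\rangle^2\ge\tfrac14n_z^2-C\beta^2|n_y|^2,$$
for an absolute constant $C_2$. With $k=4(C_2+1)hr^5$ and $r_0$ small, this gives
$$\nabla^2p+k\nabla p\nabla p^\top\succeq hr^5\,\mathrm{Id}\quad\text{on }\Omega.\tag{17}$$

Let $p_*=\max_\Omega|p|\le C(I+1/\phi)$, so that $kp_*\le C(hr^5I+1)$. Choose a $C^2$ function $\psi$ with $\psi'(s)=2e^{k(s+p_*)}$ for $s\le p_*$, and with $0\le\psi''\le k\psi'$ and $\psi'\le4e^{2kp_*}$ everywhere.

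By (17), $F=\psi(p)$ is convex. It is bounded below, and $\|\nabla F\|\asymp\psi'(p)$ and $\|\nabla^2F\|\le Ch\psi'(p)$. So it satisfies both derivative bounds of the lemma. Moreover, $\nabla F(x_t)=G_tu_t$ with $G_t\ge2$.

**Step 3: inserting the Hessians.** The balls of radius $r$ about $x_0,\dots,x_I$ are disjoint and lie in $\Omega$. On the $t$-th ball, (17) gives
$$c\,hr^5G_t\,\mathrm{Id}\preceq\nabla^2F\preceq ChG_t\,\mathrm{Id}.$$
Apply Lemma 6 on each ball with $H=G_tK_t$, and call the result $f$. On the $t$-th ball, $\|\nabla^2f\|\le ChG_t$, and so $G_t/2\le\|\nabla f\|\le2G_t$ for small $r_0$. Both derivative bounds therefore persist with larger constants. Step 1 gives the bound on the Jacobian. ∎

### D.3 Main Proof of Theorem 2

**Part (a).** Since clip is $1$-Lipschitz, the noisy iterates satisfy $\|x_{t+1}-\Psi(x_t)\|\le\sigma$. Telescoping and Lemma 2 give $\|x_I-\Psi^I(x_0)\|\le I\sigma e^{C\mathcal E}$. Now apply (1).

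**Part (b).** If $\mathcal E$ is below a large absolute constant, take $f=0$. Otherwise let $r_1=\min\{r_0,(12C_1)^{-1/3}\}$, and apply Lemma 3 with the following parameters.

- If $\omega(aI)\ge\mathcal E/2$, take $h=a/(3C_1^2)$ and $r=(C_1hI)^{-1/5}$, which is at most $r_1$ because $aI$ is large. Then $\|\nabla f\|\le3C_1\le M$ and $\|\nabla^2f\|\le a$.
- Otherwise take $h=b/C_1$ and $r=\min\{r_1,(\ell_M/(2bI))^{1/5}\}$. Then $\|\nabla f\|\le C_1\sqrt M\le M$ and $\|\nabla^2f\|\le b\|\nabla f\|$.

In both cases $L=hr^2I$ satisfies
$$L\ge\max(1,c\mathcal E),\qquad hI\le CL^{5/3},\qquad\|\nabla^2f\|\le Che^{L/12}.$$

Along the noiseless orbit, put $J_t=\mathrm{Id}-P_tH_t/G_t$ and $T_t=J_{I-1}\cdots J_{t+1}P_t/G_t$. Telescoping gives
$$J_{I-1}\cdots J_0=\mathrm{Id}-\sum_{t<I}T_tH_t.$$
By Lemma 3, the left side has norm at least $e^{L/3}$. Hence $\sum_t\|T_t\|\ge ce^{L/4}/h$.

Since $G_t\ge2$, the update is continuously differentiable near the orbit. So, uniformly over the noise vectors,
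$$x_I^1-x_I^2=-\sum_{t<I}T_t(\xi_t^1-\xi_t^2)+o(\sigma)\qquad\text{as }\sigma\to0.$$
The noise vectors are independent, bounded, isotropic and non-degenerate. Comparing second and fourth moments shows that the expected norm of the sum is at least
$$c\sigma\Big(\sum_t\|T_t\|^2\Big)^{1/2}\ge c\sigma\sqrt I\,\frac{e^{L/4}}{hI}\ge c\sigma\sqrt I\,e^{L/8}.$$
Together with (1), this proves (b). ∎
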